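# Short messages leave a constant error: lower bounds for continuous Nash equilibrium seeking algorithms over row-stochastic digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Bianchi, Dörfler, Nguyen and Nedić solve diagonally dominant games over every strongly connected row-stochastic network, with no tuning to the network. With $N$ scalar actions, each of their agents transmits $N$ numbers per iteration. We ask what accuracy $d$ numbers can guarantee. We consider deterministic time-invariant algorithms that must work from every initial state and whose bounded steady-state messages depend continuously on the local inputs. An agent knows its incoming weights, but hears its neighbors only through their weighted average. Suppose that the Perron weights of the network may differ by a factor $\kappa$. For a quadratic mean-field game, the optimal worst-case error, suitably normalized, tends to $(\kappa-1)/(\kappa+1)$ whenever $1\le d=o(N)$. A sublinear message is thus asymptotically no better than a single number. For diagonally dominant quadratic games with strategic complements and $\kappa\ge2$, it is nearly optimal to run the original algorithm and ignore all but a suitable set of players. The hard networks are weighted stars, and the proof combines necklace splitting with a fixed-point argument.

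## I. Introduction

When players can talk only to their neighbors, computing a Nash equilibrium (NE) requires them to estimate what distant competitors are doing. The usual solution is to exchange estimates of the entire action profile, over doubly stochastic [2] or row-stochastic [3] networks. In [1], diagonal dominance is shown to make such a scheme network-independent: one local rule converges from every initial state, for all row-stochastic weights on any strongly connected digraph with self-loops. Its messages grow linearly with the number of players.

Shorter messages are possible when the weights are well behaved. In aggregative games over doubly stochastic networks, it suffices to track the aggregate [4], [5]. Sparse interactions can be exploited by designing the estimation network [6], [7]. For general row-stochastic weights, the standard way to recover an unweighted average is to estimate the Perron vector, which again takes $N$-dimensional messages [8], [9].

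The published lower bounds that we know do not say whether this cost can be avoided. Reference [9] bounds the number of iterations of linear-span optimization methods and leaves message size free. Reference [10] proves impossibility results for anonymous agents, whereas the agents of [1] have labels. The dimension bounds of [11], [12] concern exact computation. Continuous approximate encodings are classically limited by the Borsuk–Ulam theorem [13]. That argument does not suffice here, since the quantity that a mean-field player needs is a single number.

**Contributions.** We study the algorithms of Section II-C. They are deterministic and time-invariant, use a weighted average of bounded messages, have continuous steady-state responses, and are judged from every initial state. We assume no differentiability, linear-span structure, memory bound or convergence rate.

- For every strictly diagonally dominant quadratic game with scalar actions and every $\kappa>1$, the error is at least a constant times the influence on a player of all but its $O(d)$ most influential rivals. The constants depend only on $\kappa$ (Theorem 1).
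- For a mean-field game, we determine the optimal normalized error up to $10\sqrt{d/N}$ (Theorem 2). If $\kappa\ge2$, exact convergence needs $d\ge(N-3)/6$, so the message size of [1] is optimal within a factor $6+o(1)$.
- For strategic complements and $\kappa\ge2$, a truncation of [1] is optimal for each individual game, up to a logarithmic factor in message size and a factor in the error that depends only on the dominance margin (Theorem 3).

The lower bounds also hold for initialized, time-varying protocols with continuous rules, with $d$ the total number of scalars sent per agent (Remark 2).

**Notations.** Let $\mathcal I=\{1,\dots,N\}$ with $N\ge2$. The $i$-th row of $W$ is $w_i$, and $e_i$ is the $i$-th unit vector. We write $[x]_0^1=\min\{1,\max\{0,x\}\}$, and $\mathbb Z_p$ for the integers modulo $p$. A set-valued map is *Kakutani* if it has a closed graph and nonempty convex values. Continuous functions are examples. We will need Cellina's approximate selection theorem.

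**Lemma 1** ([16, Sec. 1.12]). *Let $X$ be a compact metric space, $\mathcal K\subset\mathbb R^d$ compact and convex, and $\Phi:X\rightrightarrows\mathcal K$ Kakutani. For every $\eta>0$, there is a continuous $\phi:X\to\mathcal K$ whose graph lies in the $\eta$-neighborhood of the graph of $\Phi$.*

## II. Problem Formulation

### A. The Game

Agent $i$ chooses $x_i\in\mathbb R$ to minimize
$$J_i(x)=\tfrac12a_{ii}x_i^2+x_i\sum_{j\ne i}a_{ij}x_j-b_ix_i .$$
The matrix $A=[a_{ij}]$ is public. The parameter $b_i\in[-1,1]$ is known only to agent $i$.

**Blanket Assumption 1** (Diagonal dominance). For all $i\in\mathcal I$, $a_{ii}>\sum_{j\ne i}|a_{ij}|$.

These games satisfy the hypotheses of [1] and have the unique NE $x^*(b)=A^{-1}b$.

### B. The Communication

Fix $\kappa\ge1$ and put $\delta_\kappa=(\kappa-1)/(\kappa+1)$.

**Blanket Assumption 2** (Communication). The weight matrix belongs to the compact set $\mathcal W_\kappa$ of row-stochastic matrices such that:

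- the graph is strongly connected and has all self-loops;
- every nonzero weight is at least $1/(\kappa N)$;
- the left Perron vector $\pi$, normalized by $\mathbf 1^\top\pi=1$, satisfies $\max_i\pi_i\le\kappa\min_i\pi_i$.

The ratio in the last condition is called the equilibrium skewness in [9]. It equals one exactly for doubly stochastic matrices.

Our lower bounds use only stars with hub $1$ and leaves $2,\dots,N$. For $u=(u_2,\dots,u_N)\in[1/\kappa,1]^{N-1}$, define $W(u)$ by
$$w_{1j}=u_j/N,\qquad w_{j1}=1/N\qquad(j\ge2),$$
with the rest of each row on the diagonal. Its Perron vector is proportional to $(1,u_2,\dots,u_N)$, so $W(u)\in\mathcal W_\kappa$.

### C. The Algorithms

An algorithm with message size $d\ge1$ uses a compact convex message set $\mathcal K\subset\mathbb R^d$. Agent $i$ has a state $\xi_i$ in an arbitrary set and performs
$$
\begin{aligned}
m_i^k&=\mathsf m_i(\xi_i^k,b_i,w_i)\in\mathcal K, & r_i^k&=\frac{\sum_{j\ne i}w_{ij}m_j^k}{1-w_{ii}},\\
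\xi_i^{k+1}&=\mathsf f_i(\xi_i^k,r_i^k,b_i,w_i), & x_i^k&=\mathsf x_i(\xi_i^k,b_i,w_i).
\end{aligned}\tag{1}
$$
The rules may depend on $i$, $N$, $A$ and $\kappa$. Since the agent knows $w_i$ and its own message, receiving $r_i^k$ is equivalent to receiving $\sum_jw_{ij}m_j^k$.

The *steady-state response* of agent $i$ is the set of messages that it can send while at rest under a constant input:
$$\Phi_i(r,b_i,w_i)=\{\mathsf m_i(\xi,b_i,w_i):\ \mathsf f_i(\xi,r,b_i,w_i)=\xi\}.$$

**Definition 1.** An algorithm is *admissible* if every $\Phi_i$ is Kakutani. Its *error* is
$$\sup_{W\in\mathcal W_\kappa}\ \sup_{b\in[-1,1]^N}\ \sup_{\xi^0}\ \limsup_{k\to\infty}\|x^k-x^*(b)\|_\infty .$$
We denote by $E(d)$ the infimum of the errors of admissible algorithms with message size $d$.

**Remark 1.** The algorithm of [1] is admissible. It has $m_i=\xi_i\in\mathbb R^N$, plays the $i$-th entry of $\xi_i$, and updates
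$$\xi_i^{k+1}=\gamma\xi_i^k+(1-\gamma)P_i\big(w_{ii}\xi_i^k+(1-w_{ii})r_i^k\big),\tag{2}$$
where $P_i(y)=y-\alpha_i((Ay)_i-b_i)e_i$, $0<\alpha_i<1/a_{ii}$ and $0<\gamma<1$. By dominance, $P_i$ is nonexpansive in $\|\cdot\|_\infty$ and preserves a sufficiently large cube $\mathcal K$, which we take as the state set. As $w_{ii}<1$, the rest state is the fixed point of a contraction. It is therefore unique and continuous in $(r,b_i,w_i)$. By [1, Theorem 1], all estimates converge to the NE from every initial state. Hence $E(N)=0$.

**Remark 2.** Consider an initialized protocol with $T$ rounds. In each round, agent $i$ sends one scalar, given by a round-dependent continuous function of $(b_i,w_i)$ and of its earlier inputs. At the end it outputs an action. Such a protocol has worst-case error at least $E(T)$.

To see this, run all rounds in parallel. Let the state be the last received vector in $\mathbb R^T$, and compute message coordinate $l$ from the first $l-1$ state coordinates. Induction on $l$ gives an invariant box $\mathcal K$. The response is a continuous function, and after $T$ steps the state is the transcript of the protocol.

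## III. A Lower Bound on the Error

Fix an odd prime $p$ and an integer $h$ with $1\le h<p/2$ such that
$$\delta:=1-2h/p\le\delta_\kappa,\qquad\text{and put}\qquad M:=(p-1)(3d+1).\tag{3}$$
Such a pair exists for every $\kappa>1$. For $\kappa\ge2$, we can take $p=3$ and $h=1$, which gives $\delta=1/3$ and $M=6d+2$.

**Theorem 1** (Error of short messages). *Let Blanket Assumptions 1 and 2 hold, and let $\delta$ and $M$ be as in (3). For every $i\in\mathcal I$,*
$$E(d)\ \ge\ \delta\min_{|S|\le M}\sum_{j\notin S\cup\{i\}}\big|[A^{-1}]_{ij}\big| .$$

*Proof.* The plan is to divide almost all leaves into $p$ groups whose messages have equal sums. Then $h$ heavily weighted groups can exactly cancel $p-h$ lightly weighted ones. The division must also make the hub's message independent of which of $p$ rotations of the weights is used. Since the leaves react to that message, the division and the steady state have to be found together.

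Let $Z=\{y\in\mathbb R^{\mathbb Z_p}:\sum_cy_c=0\}$. The shift $(\rho y)_c=y_{c-1}$ acts on $Z$, and blockwise on its powers. Because $p$ is prime, the resulting action of $\mathbb Z_p$ is free away from the origin. For an integer $n\ge1$, let $\mathbb S$ be the unit sphere of $Z^{n+1}$.

The first lemma adds a fixed-point variable to the mod-$p$ Borsuk–Ulam theorem [15], using the usual degree argument.

**Lemma 2.** *Let $f:\mathbb S\times\mathcal K\to Z^n$ and $g:\mathbb S\times\mathcal K\to\mathcal K$ be continuous, with $f(\rho y,m)=\rho f(y,m)$ and $g(\rho y,m)=g(y,m)$. Then $f(y,m)=0$ and $g(y,m)=m$ for some $(y,m)$.*

*Proof.* Suppose not. Extend $f$ and $g$ to $m\in\mathbb R^d$ by projecting $m$ onto $\mathcal K$. This creates no solution, since $g$ takes values in $\mathcal K$. Choose $R>\max_{m\in\mathcal K}\|m\|$ and let
$$D=\{(z,m)\in Z^{n+1}\times\mathbb R^d:\ \|z\|\le2,\ \|m\|\le R\}.$$
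Define a continuous vector field on $D$ by $H(z,m)=(z,m)$ for $\|z\|\le1$, and by
$$H\big((1+\theta)y,m\big)=\Big((1-\theta)y+\theta\,\big(f(y,m),0\big),\ \ m-\theta g(y,m)\Big)$$
for $y\in\mathbb S$ and $\theta\in[0,1]$.

On $\|m\|=R$, the $\mathbb R^d$-component of $H$ is nonzero. On $\|z\|=2$, the field is nonzero by assumption and its last $Z$-block vanishes. Thus $H$ has no zero on $\partial D$, and there it never points in a direction supported on the last $Z$-block. Its degree is therefore $0$.

On the other hand, the origin is a zero of index $1$. The other zeros form a compact subset of $\{1<\|z\|<2,\ \|m\|<R\}$, where the action $(z,m)\mapsto(\rho z,m)$ is free. The field commutes with this action, so it descends to the quotient manifold. Perturb it there, near its zero set, to have finitely many nondegenerate zeros, and lift it back. Each zero lifts to $p$ zeros of equal index. Hence the degree is $1$ modulo $p$, a contradiction. ∎

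The next lemma is a form of the necklace parametrization used by Alon [14].

**Lemma 3.** *There are continuous functions $\lambda_{j,c}:\mathbb S\to[0,1]$, for leaves $j$ and colors $c\in\mathbb Z_p$, with $\sum_c\lambda_{j,c}=1$ and $\lambda_{j,c}(\rho y)=\lambda_{j,c-1}(y)$. For each $y$, fewer than $(p-1)(n+1)$ leaves satisfy $\max_c\lambda_{j,c}(y)<1$.*

*Proof.* For each block of $y$ and each $\nu\in\{1,\dots,p-1\}$, consider the gap between the $\nu$-th and $(\nu+1)$-th largest entries. These $(p-1)(n+1)$ gaps are continuous, shift-invariant and not all zero.

When a gap is positive, the set $C\subset\mathbb Z_p$ of positions of the $\nu$ largest entries is well defined and locally constant. Give the gap the color $\nu^{-1}\sum_{c\in C}c\in\mathbb Z_p$. Applying $\rho$ increases this color by one.

Cut the interval $[1,N]$ into consecutive pieces, in a fixed order, with lengths proportional to the gaps and with the same colors. Let $\lambda_{j,c}$ be the length of color $c$ in $[j-1,j]$. This is continuous, since a piece can change color only when its length is zero. A unit interval that is not monochromatic contains a cut in its interior, and there are fewer cuts than pieces. ∎

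We now construct steady states that some agents cannot tell apart.

**Lemma 4.** *Let an admissible algorithm with message size $d$ have error $\epsilon$. For every $v\in[-1,1]^N$, there is $t\in[0,1]^N$, with at most $M$ entries different from $1$, such that*
$$\delta\,\Big|\sum_j[A^{-1}]_{ij}v_jt_j\Big|\le\epsilon\qquad\text{for every }i\text{ with }v_i=0 .$$

*Proof.* Assume first that the responses are continuous functions. Write $\phi_j(m,b_j)$ for the response of leaf $j$, whose row is fixed and whose input is the hub's message $m$. Write $\phi_1(r,u)$ for the response of the hub in $W(u)$ with $b_1=0$. In Steps 1 and 2, $j$ ranges over the leaves.

*Step 1: candidate networks and games.* Apply Lemma 3 with $n=3d$, and set
$$\sigma_{j,c}=[4\lambda_{j,c}-2]_0^1,\qquad t_j=[4\max_c\lambda_{j,c}-3]_0^1,\qquad t_1=0 .$$
At most $M$ entries of $t$ differ from $1$. For each $j$, at most one $\sigma_{j,c}$ is positive. If $t_j>0$, then exactly one is positive and it equals $1$.

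Choose $(\omega_c,\chi_c)=(1,-1)$ for $h$ colors and $(\omega_c,\chi_c)=(h/(p-h),1)$ for the other $p-h$ colors. Let $\bar\omega$ be the mean of the $\omega_c$. By (3), every $\omega_c$ lies in $[1/\kappa,1]$, and
$$\sum_c(\omega_c-\bar\omega)=0,\qquad\sum_c\omega_c\chi_c=0,\qquad\frac1p\sum_c\chi_c=\delta.\tag{4}$$
For each rotation $s\in\mathbb Z_p$, define
$$u_j^s=\bar\omega+\sum_c(\omega_{c-s}-\bar\omega)\sigma_{j,c},\qquad b_j^s=v_jt_j\sum_c\chi_{c-s}\sigma_{j,c},\qquad b_1^s=0 .$$
Then $u_j^s\in[1/\kappa,1]$, $|b_j^s|\le1$, and $u^s(\rho y)=u^{s-1}(y)$.

*Step 2: balancing the groups.* For $(y,m)\in\mathbb S\times\mathcal K$, define $\bar m_j$, $\Delta_j$ and $r\in\mathcal K$ by
$$\phi_j(m,\pm v_jt_j)=\bar m_j\pm\Delta_j,\qquad r=\frac1{N-1}\sum_j\bar m_j .$$
These quantities are continuous and shift-invariant. Put
$$Y_c=\Big(\sum_j\sigma_{j,c}(\bar m_j-r),\ \ \sum_j\sigma_{j,c}\Delta_j,\ \ \phi_1(r,u^c)\Big)\in\mathbb R^{3d}.$$
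Since $Y_c(\rho y,m)=Y_{c-1}(y,m)$, Lemma 2 applies to
$$f=\Big(Y_c-\frac1p\sum_{c'}Y_{c'}\Big)_{c\in\mathbb Z_p},\qquad g=\frac1p\sum_c\phi_1(r,u^c).$$
At the resulting point, there are vectors $U,V\in\mathbb R^d$ with $Y_c=(U,V,m)$ for all $c$.

Let $m_j^{s,\pm}=\phi_j(m,\pm b_j^s)$. We claim that
$$u_j^s\,(m_j^{s,\pm}-r)=u_j^s\,(\bar m_j-r)\pm\sum_c\omega_{c-s}\chi_{c-s}\sigma_{j,c}\Delta_j .$$
If $t_j=0$, this holds because $b_j^s=0$ and $\Delta_j=0$. If $t_j>0$, take the color $c$ with $\sigma_{j,c}=1$. Then $u_j^s=\omega_{c-s}$ and $m_j^{s,\pm}=\bar m_j\pm\chi_{c-s}\Delta_j$, which proves the claim.

Summing over $j$ and using (4) gives
$$\sum_ju_j^s(m_j^{s,\pm}-r)=\bar\omega\sum_j(\bar m_j-r)+\sum_c(\omega_c-\bar\omega)U\pm\sum_c\omega_c\chi_cV=0 .$$
We have obtained the following, for all $s$, all leaves $j$ and both signs:

1. $m\in\Phi_1(r,0,w_1)$ and $m_j^{s,\pm}\in\Phi_j(m,\pm b_j^s,w_j)$, where the rows are those of $W(u^s)$.
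2. $\sum_ju_j^s(m_j^{s,\pm}-r)=0$.
3. $\frac1p\sum_sb^s=\delta\,(v_lt_l)_{l\in\mathcal I}$, and at most $M$ entries of $t$ differ from $1$.
4. $b_1^s=0$. If $v_j=0$, then $b_j^s=0$ and $m_j^{s,+}=m_j^{s,-}$.

*Step 3: set-valued responses.* In general, perform Steps 1 and 2 with the approximations of Lemma 1 and let $\eta\to0$. The finitely many vectors $t,m,r,u^s,b^s,m_j^{s,\pm}$ stay in compact sets, so they converge along a subsequence. Properties 2–4 are closed conditions. Property 1 holds in the limit because the graphs are closed.

*Step 4: indistinguishability.* Fix $s$ and a sign. Place every agent in a rest state that produces its message in Property 1. In the network $W(u^s)$, each leaf then receives $m$, and the hub receives $r$ by Property 2. We thus have a fixed point of (1) for the game $\pm b^s$.

Let $v_i=0$. By Property 4, we can give agent $i$ the same state for both signs, so it plays the same action in both games. Its equilibrium actions are $\pm(A^{-1}b^s)_i$. Hence $|(A^{-1}b^s)_i|\le\epsilon$. Averaging over $s$ and using Property 3 proves the lemma. ∎

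To finish the proof of Theorem 1, apply Lemma 4 with $v_i=0$ and $v_j=\operatorname{sign}[A^{-1}]_{ij}$ for $j\ne i$. All terms of the sum are nonnegative, so the bound follows with $S=\{j:t_j\ne1\}$. ∎

**Remark 3.** The hub knows every weight of the star, and it cannot pass enough of this knowledge to the leaves through $d$ continuous coordinates. Some continuity is needed for stars to be hard. Otherwise the hub could interleave the digits of all $u_j$ in one number, and each leaf could compensate for its own weight. Likewise, the proof does not cover a hub that may replace the given weights or read each incoming message separately.

## IV. Matching Upper Bounds

### A. Mean-Field Games

For $q\in(-1,1)$, let $A=I-\frac qN\mathbf 1\mathbf 1^\top$. This matrix satisfies Blanket Assumption 1, and
$$x_i^*(b)=b_i+\frac q{1-q}\,\bar b,\qquad\bar b=\frac1N\sum_jb_j.\tag{5}$$

**Theorem 2** (Sublinear messages versus one scalar). *For the game (5), every $\kappa\ge1$ and every $d\ge1$,*
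$$\frac{|q|}{1-q}\Big(\delta_\kappa-10\sqrt{d/N}\Big)\ \le\ E(d)\ \le\ E(1)\ \le\ \frac{|q|}{1-q}\,\delta_\kappa .$$
*If $\kappa\ge2$, then also*
$$E(d)\ge\frac{|q|}{1-q}\cdot\frac{N-6d-3}{3N}.\tag{6}$$

*Proof.* Theorem 1 gives
$$E(d)\ge\frac{|q|}{1-q}\,\delta\Big(1-\frac{M+1}N\Big).$$
Taking $p=3$ and $h=1$ yields (6).

For the general lower bound, let $L=\sqrt{N/d}$. We may assume $\delta_\kappa>10/L$. By Bertrand's postulate, there is a prime $p\in[L,2L]$, and it is odd because $L>10$. With $h=\lceil p/(\kappa+1)\rceil$, we have $0<\delta_\kappa-2/L\le\delta\le\delta_\kappa$. Also $(M+1)/N\le4pd/N\le8/L$. The lower bound follows.

For the upper bound, $E(d)\le E(1)$ by padding messages with zeros. Take $\xi_i=m_i\in[-1,1]$ and, for $\eta\in(0,1)$, the update
$$m^{k+1}=(1-\eta)Wm^k+\eta b .$$
The responses are affine functions, so the algorithm is admissible. The iterates converge to $\eta\sum_{l\ge0}(1-\eta)^lW^lb$. Every entry of $W^{N-1}$ is at least $(\kappa N)^{-(N-1)}$, so $W^l\to\mathbf 1\pi^\top$ uniformly on $\mathcal W_\kappa$. As $\eta\to0$, each limiting message therefore tends to $\beta=\pi^\top b$, uniformly in $W$ and $b$.

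For both signs, $1\pm\beta$ lies between $N(\min_j\pi_j)(1\pm\bar b)$ and $N(\max_j\pi_j)(1\pm\bar b)$. Hence $(1\pm\bar b)(1\mp\beta)\le\kappa(1\mp\bar b)(1\pm\beta)$, that is,
$$\frac{\beta-\delta_\kappa}{1-\delta_\kappa\beta}\le\bar b\le\frac{\beta+\delta_\kappa}{1+\delta_\kappa\beta}.$$
The half-length of this interval is $\delta_\kappa(1-\beta^2)/(1-\delta_\kappa^2\beta^2)\le\delta_\kappa$. Its midpoint $\psi(\beta)$ is continuous on $[-1,1]$. Let agent $i$ play $x_i=b_i+\frac q{1-q}\psi(m_i)$, and let $\eta\to0$. ∎

**Remark 4.** For $\kappa=1$, Theorem 2 gives $E(1)=0$, and this class still contains a star. The error in this game is therefore caused by the loss of double stochasticity.

### B. Games with Strategic Complements

Let $A=I-G$, where $G=[g_{ij}]$ is nonnegative, has zero diagonal, and has largest row sum $q<1$. Define
$$\tau(n)=\min_{|S|\le n}\ \max_i\sum_{j\notin S}g_{ij}.$$
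This is the influence left out when everyone follows only the best common set of $n$ players.

For $S\subseteq\mathcal I$, let $G^S$ be $G$ with the columns outside $S$ set to zero. The *truncated algorithm* runs (2) for the matrix $I-G^S$ and keeps only the coordinates in $S$, which evolve independently of the others. An agent in $S$ plays its own coordinate. An agent $i\notin S$ plays $b_i+\sum_{j\in S}g_{ij}\xi_{i,j}$.

**Theorem 3** (Near-optimality of truncation). *For every such game, with $\delta$ and $M$ as in (3), and for every integer $l\ge0$,*
$$\frac\delta2\Big(\tau(4lM)-2^{-l}q\Big)\ \le\ E(d)\ \le\ \frac{\tau(d)}{(1-q)^2}.$$
*The truncated algorithm achieves the upper bound. In particular, let $\kappa\ge2$ and suppose that some admissible algorithm with message size $d$ has error at most $\epsilon\in(0,q)$. Then a truncated algorithm with message size at most $(24d+8)\lceil\log_2(q/\epsilon)\rceil$ has error at most $7\epsilon/(1-q)^2$.*

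*Proof.* Let $S$ attain $\tau(d)$. As in Remark 1, the truncated algorithm is admissible and converges to $x^S=(I-G^S)^{-1}b$. We have
$$x^*-x^S=G^S(x^*-x^S)+(G-G^S)x^*$$
and $\|x^*\|_\infty\le1/(1-q)$, which gives the upper bound.

Now consider an admissible algorithm with error at most $\epsilon$. We show that, for every integer $n\ge0$,
$$\tau(n+4M)\le\tfrac12\tau(n)+\epsilon/\delta.\tag{7}$$
Let $S$ attain $\tau(n)$. There is a partition of $\mathcal I$ into at most four classes such that, for each class $Q$ and each $i\in Q$,
$$\sum_{j\in Q\setminus S}g_{ij}\le\frac12\sum_{j\notin S}g_{ij}.\tag{8}$$
This is the majority coloring argument of [17]. Visit the agents in increasing order. Give $i$ a bit shared by at most half of the weight $g_{ij}$ on the agents $j<i$ outside $S$. Assign a second bit in decreasing order, using $j>i$. The pairs of bits define the classes.

For each class $Q$, apply Lemma 4 with $v$ the indicator of $\mathcal I\setminus Q$, and let $S_Q=\{j:t_j\ne1\}$. Since $A^{-1}=I+G+G^2+\cdots\ge G\ge0$ entrywise,
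$$\sum_{j\notin Q\cup S_Q}g_{ij}\le\epsilon/\delta\qquad(i\in Q).$$
Together with (8), this proves (7), using the set $S\cup\bigcup_QS_Q$.

Iterating (7) from $\tau(0)=q$ gives $\tau(4lM)\le2^{-l}q+2\epsilon/\delta$, which is the lower bound. For the last claim, take $\delta=1/3$, $M=6d+2$ and $l=\lceil\log_2(q/\epsilon)\rceil$. ∎

## V. Numerical Example

We evaluate (6) and the upper bounds for the game (5) with $N=1000$, $q=1/2$ and $\kappa=2$. No simulation is involved.

| Scalars per message | Lower bound on $E(d)$ | Upper bound on $E(d)$ |
|---|---|---|
| 1 | 0.330 | 1/3 |
| 10 | 0.312 | 1/3 |
| 100 | 0.132 | 1/3 |
| 1000 | 0 | 0, by [1] |

Playing $x_i=b_i$ without communicating has error $1$. The first scalar removes two thirds of it. The next nine remove less than $7\%$ of what remains, and exact convergence requires at least $167$.

## VI. Conclusions and Future Work

Among admissible algorithms, the linear message size of [1] cannot be reduced by more than a constant factor once the Perron weights may differ by a fixed ratio, even if a small constant error is accepted. In mean-field games, sublinear messages perform asymptotically like one scalar. With strategic complements, the achievable savings are essentially those obtained by ignoring players.

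It remains open to find the exact trade-off when $d$ is proportional to $N$, and to extend Theorem 3 to interactions of mixed sign. Our bounds do not address randomized algorithms or networks of bounded degree.
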